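\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{cor}[theo]{{\bfseries Corollary}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newcommand{\pp}{\mathbf p}
\newcommand{\vv}{\mathbf v}
\newcommand{\SX}{\mathbf S_X}
\newcommand{\SY}{\mathbf S_Y}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries The Iterated Prisoner's Dilemma: Good Strategies from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the iterated Prisoner's Dilemma with long run average payoffs, Akin
determined which memory-one plans are good and which are of Nash type. We give
a short proof of his theorem. Against a memory-one plan that always answers
mutual cooperation with cooperation, and does not merely repeat its own last
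move, we bound the opponent's gains above the cooperative payoff in terms of
her losses below it. The bound holds for opponents of arbitrary memory and is
attained by an explicit reply. Both characterizations, in both directions, are
read off from the sign of a single constant. The proof uses no theory of Markov
chains, and degenerate plans need no separate treatment.
\end{abstract}

\section{Good Plans for the Iterated Game}

Two players, X and Y, meet in an infinite sequence of rounds. In each round
they choose simultaneously and independently between cooperation, $c$, and
defection, $d$, and then both learn the outcome. We number the outcomes
$cc, cd, dc, dd$ from $1$ to $4$, writing X's move first. The payoffs to X and
to Y at these outcomes are the entries of
\begin{equation}\label{payoffs}
\SX \ = \ (R,S,T,P) \qquad \mbox{and} \qquad \SY \ = \ (R,T,S,P).
\end{equation}
The game is a \emph{Prisoner's Dilemma}, which means that
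\begin{equation}\label{pd}
T > R > P > S \qquad \mbox{and} \qquad 2R > T+S.
\end{equation}

Our terminology is that of Akin [1]. A \emph{general plan} assigns a
probability of cooperating to each nonempty history of outcomes. It is
supplemented by an \emph{initial play}, pure or mixed, for the first round. A
\emph{memory-one plan} for X is a vector $\pp = (p_1,p_2,p_3,p_4)$ in $[0,1]^4$:
after outcome $i$ he cooperates with probability $p_i$, whatever came earlier.
It is \emph{agreeable} if $p_1 = 1$. The agreeable plan $(1,1,0,0)$, under
which X never changes his move, is called $Repeat$.

Once both players have chosen plans and initial plays, the outcome of round $k$
has a distribution $\vv^k$. A \emph{limit distribution} is any limit point
$\vv = (v_1,v_2,v_3,v_4)$ of the averages $\frac1n \sum_{k=1}^n \vv^k$. At least
one exists, by compactness. The associated payoffs are $s_X = \vv \cdot \SX$ and
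$s_Y = \vv \cdot \SY$.

\begin{df}\label{good}
Let X use an agreeable memory-one plan $\pp$. The plan is \emph{of Nash type}
if $s_Y \leq R$ for every general plan and initial play of Y and every
resulting limit distribution. It is \emph{good} if, in the same generality,
$s_Y \geq R$ occurs only when $s_X = s_Y = R$.
\end{df}

Throughout, the initial play of X is fixed but arbitrary. The criteria below do
not involve it, so one may equally well quantify over it in the definition. The
result that we reprove is Theorem 1.5 of [1].

\begin{theo}[Akin]\label{main}
An agreeable memory-one plan $\pp \neq Repeat$ is of Nash type iff
\begin{equation}\label{ineq}
\frac{T-R}{R-S}\, p_3 \ \leq \ 1-p_2 \qquad \mbox{and} \qquad
\frac{T-R}{R-P}\, p_4 \ \leq \ 1-p_2 ,
\end{equation}
and it is good iff both of these hold strictly.
\end{theo}

The theorem grew out of the discovery by Press and Dyson [8] that a memory-one
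player can impose a linear relation on the two payoffs. Its proof in [1] starts
from a linear identity satisfied by every limit distribution. That identity is
now called Akin's Lemma, although [1] credits its proof to Hilbe, Nowak and
Sigmund [5]. The plans with $p_2 = 1$ are dealt with first. For the others the
identity is used to eliminate $v_2$, which leaves a linear form in $v_3$ and
$v_4$. Six cases for the signs of its two coefficients are then examined, with
the help of facts about terminal sets and stationary distributions of Markov
chains.

Akin later treated the non-symmetric game [2], and Hilbe, Traulsen and Sigmund
[6] treated discounted payoffs, calling the good strategies \emph{partners}.
Hao, Li and Zhou [4] used the elimination of $v_2$ to get sufficient conditions
for other bounds on the payoffs. McAvoy and Nowak [7] showed, for plans with all
$p_i$ in $(0,1)$, that the attainable payoff pairs form the convex hull of
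eleven explicit points.

We eliminate no variable. Instead we measure Y's payoff from $R$ and keep her
\emph{gain} and her \emph{loss} apart:
\begin{equation}\label{GL}
G \ = \ (T-R)\,v_2, \qquad L \ = \ (R-S)\,v_3 + (R-P)\,v_4 .
\end{equation}
Both are nonnegative, and
\begin{equation}\label{GLfacts}
s_Y - R \ = \ G - L, \qquad \qquad G + L = 0 \ \Longleftrightarrow \ v_1 = 1 .
\end{equation}
We also condense the plan into two nonnegative numbers,
\begin{equation}\label{ab}
a \ = \ \frac{1-p_2}{T-R}, \qquad
b \ = \ \max \Big\{ \frac{p_3}{R-S}, \ \frac{p_4}{R-P} \Big\}.
\end{equation}
Thus $a$ is the rate at which X retaliates per unit of Y's gain, and $b$ is the
best rate at which he forgives per unit of her loss. The conditions
(\ref{ineq}) say that $b \leq a$, and their strict versions say that $b < a$.
For an agreeable plan, $\pp \neq Repeat$ says that $a + b > 0$.

In the long run X forgives exactly as often as he retaliates. This gives
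$aG \leq bL$, and Y can arrange equality. In the following form the observation
contains the whole theorem.

\begin{prop}\label{bound}
Let X use an agreeable memory-one plan $\pp \neq Repeat$. Whatever general plan
and initial play Y uses, every limit distribution satisfies
\begin{equation}\label{key}
s_Y - R \ \leq \ \frac{b-a}{b+a}\,(G+L).
\end{equation}
Moreover, Y has a reply for which every limit distribution gives equality in
(\ref{key}) and has $v_1 \leq \frac12$.
\end{prop}

Two ingredients of the proof come from earlier work. The first is Akin's Lemma
for agreeable plans, equation (\ref{balance}) below, which we derive by reading
the telescoping sum of [1, 5] as a count. The second is the reply for Y. It is
one of the two plans $(0,0,0,0)$ and $(0,1,1,1)$ used in [1], where the remark
that these two suffice is attributed to Hilbe. Comparing expected gain with
expected loss is familiar in finance [3]. What we add is the sharp inequality
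(\ref{key}), which takes the place of the elimination, the exceptional case
$p_2 = 1$ and the six sign cases.

The other form of the characterization, Theorem 1.8 of [1], follows by
substitution.

\begin{cor}[Akin]\label{coords}
Let $\pp \neq Repeat$ be an agreeable memory-one plan, and write
$$\pp - (1,1,0,0) \ = \ \alpha\, \SX + \beta\, \SY + \gamma\,(1,1,1,1) + \delta\,(0,1,1,0).$$
Then $\pp$ is of Nash type iff
$\ \alpha \geq \max \big\{ \frac{\delta}{T-S}, \frac{\delta}{2R-T-S} \big\}$,
and it is good iff this holds strictly.
\end{cor}

The next section contains the proofs. They rely on none of the results quoted
above.

\section{Good Plans and the Balance of Gain and Loss}

{\bfseries Proof of Proposition \ref{bound}:}
Since $p_1 = 1$, the probability that X switches from $c$ in round $k$ to $d$ in
round $k+1$ is $(1-p_2)v^k_2$. The probability that he switches from $d$ to $c$
is $p_3 v^k_3 + p_4 v^k_4$. The two kinds of switch alternate, so over
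$k = 1, \dots, n$ their numbers differ by at most one. Take expectations, divide
by $n$, and pass to the limit along the subsequence defining $\vv$. This gives
\begin{equation}\label{balance}
(1-p_2)\,v_2 \ = \ p_3 v_3 + p_4 v_4 .
\end{equation}
The left side is $aG$, and the right side is at most $bL$ by the definition of
$b$. Hence
\begin{equation}\label{rearr}
(b-a)(G+L) - (b+a)(G-L) \ = \ 2\,(bL - aG) \ \geq \ 0,
\end{equation}
which is (\ref{key}).

For equality, let $y$ be a move of Y such that the outcome $dy$ attains the
maximum in (\ref{ab}). That is, $y = c$ if $b = p_3/(R-S)$, and $y = d$
otherwise. Let Y play $d$ right after each $cc$, and $y$ in all other rounds,
including the first. X never defects right after $cc$, so each of his defections
produces the outcome $dy$. Therefore the right side of (\ref{balance}) equals
$bL$, and (\ref{rearr}) is an equality. Finally, $cc$ never occurs twice in a
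row, so $v_1 \leq \frac12$. \hfill $\Box$
\vspace{.5cm}

{\bfseries Proof of Theorem \ref{main}:}
If $b \leq a$, then (\ref{key}) gives $s_Y \leq R$, so $\pp$ is of Nash type. If
$b < a$ and $s_Y \geq R$, then (\ref{key}) forces $G + L = 0$. So $v_1 = 1$ and
$s_X = s_Y = R$, and $\pp$ is good.

Conversely, let Y use the reply from Proposition \ref{bound}. Then $v_1 < 1$, so
$G + L > 0$ and $s_Y - R$ has the sign of $b - a$. If $b > a$, then $s_Y > R$ and
$\pp$ is not of Nash type. If $b \geq a$, then $s_Y \geq R$, while by (\ref{pd})
$$ s_X + s_Y \ = \ 2R\,v_1 + (T+S)(v_2+v_3) + 2P\,v_4 \ < \ 2R. $$
So $s_X < R$ and $\pp$ is not good. \hfill $\Box$
\vspace{.5cm}

{\bfseries Proof of Corollary \ref{coords}:}
The first coordinate gives $\gamma = -(\alpha+\beta)R$. The other three then read
\begin{gather*}
1-p_2 = \alpha(R-S) - \beta(T-R) - \delta, \qquad
p_3 = \alpha(T-R) - \beta(R-S) + \delta, \\
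p_4 = -(\alpha+\beta)(R-P).
\end{gather*}
Consequently
\begin{align*}
(R-S)(1-p_2) - (T-R)\,p_3 \ &= \ (T-S)\,[\,(2R-T-S)\,\alpha - \delta\,], \\
(R-P)(1-p_2) - (T-R)\,p_4 \ &= \ (R-P)\,[\,(T-S)\,\alpha - \delta\,].
\end{align*}
By Theorem \ref{main}, $\pp$ is of Nash type iff both left sides are
nonnegative, and good iff both are positive. \hfill $\Box$
\vspace{.5cm}

{\bfseries Remarks:} (a) Inequality (\ref{key}) also measures how good a good
plan is. Since $G + L \geq \min\{T-R, R-P\}\,(1-v_1)$, when $b < a$ we have
$$ R - s_Y \ \geq \ \frac{a-b}{a+b}\,\min\{T-R,\,R-P\}\,(1-v_1). $$
So Y falls short of $R$ by at least a fixed multiple of the frequency of rounds
without mutual cooperation.

(b) Take $(T,R,P,S) = (5,3,1,0)$. Tit-for-Tat, $\pp = (1,0,1,0)$, has
$a = \frac12$ and $b = \frac13$, so it is good. The extremal reply leads to the
cycle $cc, cd, dc$. Here $G = \frac23$ and $L = 1$, and both sides of (\ref{key})
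equal $-\frac13$. Win-Stay, Lose-Shift, $\pp = (1,0,0,1)$, has $a = b = \frac12$,
so it is of Nash type but not good. The extremal reply is constant defection,
which yields $s_Y = 3$ and $s_X = \frac12$.

(c) The agreeable plans with $p_2 = 1$, other than $Repeat$, are those with
$a = 0 < b$, and the proof covers them as it stands. For example, if
$\pp = (1,1,p_3,0)$ with $p_3 > 0$ and X opens with $d$, constant defection earns
Y only $P$. But the maximum in (\ref{ab}) selects $y = c$. The play then
eventually alternates between $cc$ and $cd$, and $s_Y = \frac12 (R+T) > R$.

\section*{References}

\begin{itemize}

\item[1.] E. Akin, (2016) The iterated Prisoner's Dilemma: good strategies and
their dynamics, in \emph{Ergodic Theory: Advances in Dynamical Systems},
De Gruyter, 77--107. Theorem numbers refer to arXiv:1211.0969, version of July
2013.

\item[2.] E. Akin, (2015) What you gotta know to play good in the iterated
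Prisoner's Dilemma, Games {\bfseries 6:} 175--190.

\item[3.] A. Bernardo, O. Ledoit, (2000) Gain, loss, and asset pricing,
J. Political Economy {\bfseries 108:} 144--172.

\item[4.] D. Hao, K. Li, T. Zhou, (2018) Payoff control in the iterated
Prisoner's Dilemma, arXiv:1807.06666.

\item[5.] C. Hilbe, M. Nowak, K. Sigmund, (2013) Evolution of extortion in
iterated Prisoner's Dilemma games, PNAS {\bfseries 110:} 6913--6918.

\item[6.] C. Hilbe, A. Traulsen, K. Sigmund, (2015) Partners or rivals?
Strategies for the iterated prisoner's dilemma, Games and Economic Behavior
{\bfseries 92:} 41--52.

\item[7.] A. McAvoy, M. Nowak, (2019) Reactive learning strategies for iterated
games, arXiv:1903.04443.

\item[8.] W. Press, F. Dyson, (2012) Iterated Prisoner's Dilemma contains
strategies that dominate any evolutionary opponent, PNAS {\bfseries 109:}
10409--10413.

\end{itemize}

\end{document}
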